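# Learning linear structural equation models in polylogarithmic parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear structural equation model (SEM) with equal or known error variances can be learned by removing one terminal vertex after another. On $p$ variables this can take $p$ consecutive rounds. We ask whether the problem is inherently sequential, and show that it is not when the precision matrix is walk-summable. If the walk-summability margin is $\gamma$, a randomized algorithm recovers the directed acyclic graph (DAG) and its weights in parallel time $\gamma^{-10}\,\mathrm{polylog}(p)$ with polynomial work. The DAG may have any degree and any depth, and faithfulness is not assumed. For sub-Gaussian noise, with the margin and minimum edge weight fixed, $O(p^2)$ samples suffice. The algorithm tolerates variances misspecified by a factor $1+c/p$, for a constant $c>0$. At a factor $1+p^{-1+\theta}$, for any fixed $\theta>0$, the problem becomes P-hard. Our main tool is a parallel algorithm for minimizing the log-determinant over principal submatrices.

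## 1 Introduction

**Motivation.** Ghoshal and Honorio [12] learn a linear SEM by pivoted elimination. The smallest diagonal entry of the precision matrix marks a terminal vertex, a Schur complement removes it, and the step is repeated. Each choice depends on the previous ones. Removing all terminal vertices at once still takes one round for each vertex of the longest directed path.

Local tests cannot replace this process. Reversing a directed path with equal weights changes only two entries of its precision matrix, one at each end. The direction of the middle edge therefore depends on entries at distance about $p/2$. We ask whether a causal order can nevertheless be found in polylogarithmic time with polynomially many processors.

**Our Contribution.** We give such an algorithm for SEMs with equal or known error variances whose precision matrix is walk-summable with margin at least $1/\mathrm{polylog}(p)$ (Theorem 2). We also give a finite sample guarantee (Theorem 3). To our knowledge, no algorithm for this class was known to have polynomial work and sublinear depth.

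The speedup cannot come from a general parallel simulation of the elimination. Under the identifiability condition of [12], recovering the DAG is P-hard, even with degree four, constant margin and nearly equal variances (Theorem 4). Unless all of P can be parallelized, the exponent in our tolerance to misspecification is therefore optimal.

**Our Techniques.** The sets closed under taking parents are the minimizers of a log-determinant. We compute its minimum (Theorem 1) by maintaining many orders of the variables and averaging their vectors of log residual variances. A maximum flow indicates how the average should move. The difficulty is to find new orders that make this move, because the effect of exchanging two variables depends on all the variables before them.

We attach to each order a network that predicts the effect of every reordering. The prediction may be far from accurate. However, its error always lies in a strictly smaller copy of the network's flow polytope (Lemma 2). The error can thus be fed back as a new flow demand. Stopping this feedback at a geometric time produces an order that makes a fixed fraction of the desired move in expectation.

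## 2 Related Work

Identifiability under equal Gaussian variances is due to Peters and Bühlmann [20]. Loh and Bühlmann [17] treated known and misspecified variances. Later algorithms remove terminal or source vertices [12, 4, 11, 6], or whole layers [10]. For sparse graphs several of these need only $O(\log p)$ samples, far fewer than we do. All of them proceed along the causal order. Parallel implementations such as [22] accelerate the individual steps of such a process.

Walk-summability was introduced in [18] and is a standard condition in learning undirected Gaussian models [16]. Vavasis [23] showed that Gaussian elimination with pivoting is P-complete. Theorem 4 is a result of the same kind for a restricted family of precision matrices.

The log-determinant is submodular. General submodular minimization with polynomially many oracle queries needs polynomially many rounds [2]. The method of [3] has depth $\widetilde O(p^{1/3}M^{2/3})$ for integer values bounded by $M$. In our problem the corresponding ratio of range to accuracy is of order $p$.

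The closest algorithm to ours is that of Axiotis et al. [1]. They minimize a sum of submodular functions with small supports using polylogarithmically many maximum flows, after approximating each summand by a cut function as in [7]. Our outer loop follows their idea. Our function does not come with such a decomposition, and Lemmas 2–4 take its place. Averaging over orders is classical [8, 5, 21]. Summing a geometric series by random stopping goes back to von Neumann and Ulam [9].

## 3 Preliminaries

Let $[p]=\{1,\dots,p\}$, and write $x(S)=\sum_{i\in S}x_i$ for a vector $x$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathrm{Var}(Y\mid Z)$ for the residual variance of the linear regression of $Y$ on $Z$.

An SEM is a system $X=BX+N$ in which the $N_i$ are independent and centered, with variances $\sigma_i^2>0$. There is an edge $j\to i$ when $B_{ij}\ne0$, and these edges form a DAG. The covariance matrix is $\Sigma$ and the precision matrix is $\Omega=\Sigma^{-1}$. A set is *ancestral* if it contains the parents of all its members.

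For an order $\pi$ of $[p]$, write $j\prec_\pi i$ if $j$ comes before $i$. Define
$$f(S)=\log\det\Sigma_{SS},\qquad v_i^\pi=\log\mathrm{Var}(X_i\mid X_j,\ j\prec_\pi i),$$
with $f(\varnothing)=0$. Then $v^\pi([p])=f([p])$ for every $\pi$. Let $A^\pi$ be the Cholesky factor in $\Omega=A^\top A$ that is lower triangular in the order $\pi$. Its diagonal entries are $e^{-v_i^\pi/2}$.

For a matrix $M$ with positive diagonal, let $\langle M\rangle$ have the same diagonal and off-diagonal entries $-|M_{ij}|$.

**Definition 1.** $\Omega$ is *walk-summable with margin* $\gamma\in(0,1]$ if $\langle\Omega\rangle\succeq\gamma\,\mathrm{Diag}(\Omega_{11},\dots,\Omega_{pp})$.

This property is invariant under rescaling the variables, and it does not restrict the graph. For example, suppose the variances are equal and the matrix $(|B_{ij}|)$ has norm $\beta<\sqrt2-1$. Expanding $(I-B)^\top(I-B)$ shows that the margin is at least $1-2\beta-\beta^2$.

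A *network* is a nonnegative matrix $W$ with zero diagonal, where $W_{ab}$ is the capacity of the arc $(a,b)$. Put $W(S)=\sum_{a\in S,\,b\notin S}W_{ab}$. Its *flow polytope* is
$$\mathcal P(W)=\Big\{\sum_{a,b}\phi_{ab}(e_a-e_b):0\le\phi\le W\Big\}=\{d:\ d([p])=0,\ d(S)\le W(S)\ \forall S\}.\tag{1}$$
The second equality is the max-flow min-cut theorem.

*Depth* and *work* refer to uniform randomized Boolean circuits, and $\ell\ge p$ is the bit length of the input. The following tasks have polylogarithmic depth and polynomial work:

- Rational matrix inversion, determinants, sorting, shortest paths, and approximation of square roots and logarithms (see [14, 13]).
- Maximum flow and minimum-weight perfect matching with polynomially bounded integer data [15, 19]. These algorithms are randomized, and parallel repetition reduces their failure probability.

## 4 Learning SEMs with known error variances

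If the variances are known up to a common factor, we divide each variable by its stated noise standard deviation. We may therefore suppose that the stated variances are all equal. The next assumption allows them to be slightly wrong. All proofs are in the appendix.

**Assumption 1.** For known $b,\gamma\in(0,1]$:

1. $\Omega$ is walk-summable with margin $\gamma$.
2. Every nonzero $B_{ij}$ has $|B_{ij}|\ge b$.
3. The numbers $\xi_i=\log\sigma_i^2$, with mean $\bar\xi$, satisfy $\sum_i|\xi_i-\bar\xi|\le b^2/4$.

### 4.1 Identifiability

We first describe the ancestor relation without reference to an elimination order.

**Proposition 1.** Let $A=A^\pi$, let $U=[p]\setminus S$, and let $Z=A_{SU}A_{UU}^{-1}$. Then
$$f(S)-v^\pi(S)=\log\det(I+ZZ^\top)\ge0 .$$

Put $g=b^2/2$. For $i\neq j$ define
$$\mu_{ij}=\min_{S\subseteq[p]}\Big\{f(S)-\frac{|S|}{p}f([p])+g\,\mathbf 1[i\notin S]+g\,\mathbf 1[j\in S]\Big\}.\tag{2}$$

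**Proposition 2.** Under Assumption 1, $\mu_{ij}\ge3g/4$ if $j$ is an ancestor of $i$, and $\mu_{ij}\le g/4$ otherwise.

### 4.2 Minimizing the log-determinant

Up to a constant, the objective in (2) has the form $f(S)-u(S)$ for a vector $u$. Rescaling the variables only changes $u$. In this subsection we therefore assume that $\Omega$ has unit diagonal and margin $\gamma$.

Fix an order $\pi$. Put $A=A^\pi$, $H=\langle A\rangle^{-1}$ and $\kappa=2/\gamma$. The first lemma is a standard comparison argument for M-matrices.

**Lemma 1.** We have $\|A\|^2\le2$, $\|\Sigma\|\le1/\gamma$, $\|H\|^2\le1/\gamma$ and $A_{ii}\le1$. For every $U\subseteq[p]$, entrywise,
$$|A_{UU}^{-1}|\le\langle A_{UU}\rangle^{-1}\le H_{UU}.$$

Define a network $W=W^\pi$ by
$$W_{ac}=\kappa H_{ac}^2\qquad(a\ne c).$$
An arc $(a,c)$ has positive capacity only if $c\prec_\pi a$. The total capacity is at most $\Gamma=2p/\gamma^2$.

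For another order $\tau$, define the true change and the predicted change by
$$z^\tau=v^\tau-v^\pi,\qquad m^\tau=\sum_{a\prec_\tau c}W_{ac}(e_a-e_c).$$
The prediction saturates exactly those arcs whose endpoints $\tau$ has exchanged. The following lemma is the main step.

**Lemma 2 (Contraction).** Let $0<\varepsilon\le\gamma^5/48$. Then:

1. $f(S)-v^\pi(S)\le W(S)$ for every $S$.
2. $m^\tau-z^\tau\in(1-\varepsilon)\mathcal P(W)$ for every order $\tau$.

Every point of the flow polytope is close to an expected prediction.

**Lemma 3.** Let $d\in\mathcal P(W)$ and $\zeta\in(0,1)$. One can sample an order $\tau$ with $\|\mathbb E\,m^\tau-d\|_1\le\zeta$ in depth $\mathrm{polylog}(\Gamma/\zeta)$ and work $\mathrm{poly}(\Gamma/\zeta)$. Only $O(\log(\Gamma/\zeta))$ bits of each entry of $W$ and $d$ are needed.

Let $\varepsilon$ be the largest power of two that is at most $\gamma^5/48$, and put $K=\lceil\varepsilon^{-1}\log(2\Gamma/\zeta)\rceil$.

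> **Algorithm 1: Move$(\pi,d)$, for $d\in\mathcal P(W^\pi)$.**
> 1. Draw $J\ge0$ with $\Pr(J=k)=\varepsilon(1-\varepsilon)^k$. If $J\ge K$, return $\pi$.
> 2. Set $d_0=d$. For $k=0,\dots,J$, sample $\tau_k$ by applying Lemma 3 to $d_k$, and set $d_{k+1}=(m^{\tau_k}-z^{\tau_k})/(1-\varepsilon)$.
> 3. Return $\tau_J$.

By Lemma 2 every $d_k$ lies in $\mathcal P(W^\pi)$, so the procedure is well defined.

**Lemma 4.** The order $\tau=\mathrm{Move}(\pi,d)$ satisfies $\|\mathbb E\,v^\tau-v^\pi-\varepsilon d\|_1\le2\zeta$.

> **Algorithm 2: Estimating $\min_S\{f(S)-u(S)\}$ to accuracy $\eta$.**
> 1. Put $\zeta=\varepsilon\eta/20$ and $r=\lceil(p/(\gamma\zeta))^2\rceil$. Take any orders $\pi_1,\dots,\pi_r$. Throughout, $x$ denotes $\frac1r\sum_lv^{\pi_l}-u$ for the current orders.
> 2. Repeat $K$ times:
>    - Superimpose the networks $W^{\pi_l}/r$, keeping parallel arcs distinct. Join a source to each $i$ with capacity $\max(-x_i,0)$. Join each $i$ to a sink with capacity $\max(x_i,0)$.
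>    - Compute a maximum flow. Let $d^{(l)}\in\mathcal P(W^{\pi_l})$ be $r$ times the vector of net outflows on the arcs of the $l$-th network.
>    - Replace each $\pi_l$ by $\mathrm{Move}(\pi_l,d^{(l)})$, independently and in parallel.
> 3. Return $\Phi(x)=\sum_i\min(x_i,0)$.

**Theorem 1.** Let $\Omega$ be walk-summable with margin $\gamma$, and let $\eta,\delta\in(0,1)$. Given $\Omega$ and $u$, one can compute
$$\min_{S\subseteq[p]}\{\log\det\Sigma_{SS}-u(S)\}$$
to additive error $\eta$ with probability at least $1-\delta$. The depth is $\gamma^{-10}\,\mathrm{polylog}(\ell/(\gamma\eta\delta))$ and the work is $\mathrm{poly}(\ell,1/\gamma,1/\eta,\log(1/\delta))$.

We can now state the learning algorithm and our main result.

> **Algorithm 3: Parallel SEM learning.**
> 1. For all $i\ne j$ in parallel, compute $\mu_{ij}$ to accuracy $g/10$.
> 2. Declare $j$ an ancestor of $i$ if the computed value exceeds $g/2$.
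> 3. Regress every variable on its declared ancestors, and return the coefficient matrix $\widehat B$.

**Theorem 2.** Under Assumption 1, Algorithm 3 on input $\Omega$ returns $\widehat B=B$ with probability at least $1-\delta$. Its depth is $\gamma^{-10}\,\mathrm{polylog}(\ell/(\gamma b\delta))$ and its work is $\mathrm{poly}(\ell,1/\gamma,1/b,\log(1/\delta))$.

In particular, the problem is in randomized NC whenever $1/\gamma$ is polylogarithmic and $1/b$ is polynomial in $p$.

### 4.3 Statistical guarantees for estimation

Given $n$ independent samples, let $\widehat\Sigma$ be their second moment matrix. We run Algorithm 3 on $\widehat\Sigma^{-1}$ with margin parameter $\gamma/2$.

**Theorem 3 (Sub-Gaussian noise).** Suppose Assumption 1 holds and each $N_i/\sigma_i$ is sub-Gaussian with parameter $\nu$. There are constants $C_\nu,C'_\nu$ such that, if
$$n\ge C_\nu\,\frac{p\,(p+\log(1/\delta))}{\min(b^4,\gamma^2)},$$
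then with probability at least $1-\delta$ all ancestor sets are recovered and
$$\max_{i,j}|\widehat B_{ij}-B_{ij}|\le C'_\nu\sqrt{\frac{p+\log(1/\delta)}{\gamma n}}<\frac b2 .$$
Thresholding $\widehat B$ at $b/2$ then recovers the DAG.

## 5 Learning SEMs with misspecified error variances

Part 3 of Assumption 1 holds whenever
$$\sigma_{\max}^2/\sigma_{\min}^2\le1+b^2/(2p),$$
because a mean absolute deviation is at most half the range. The sequential algorithm of [12] tolerates any ratio below $1+b^2$. This loss of a factor $p$ is essentially unavoidable.

**Theorem 4.** Fix $\theta\in(0,1)$. Consider SEMs with degree at most $4$, margin $3/10$, nonzero weights of modulus at least $1/40$, and
$$\sigma_{\max}^2/\sigma_{\min}^2\le1+p^{-1+\theta}.$$
Deciding the direction of a specified edge from the exact rational precision matrix is P-hard under NC reductions. This remains true for SEMs that satisfy the identifiability condition of [12].

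A polylogarithmic-depth, polynomial-work learner for these models would thus put all of P in bounded-error randomized NC.

## 6 Computational complexity

Algorithm 2 has $K$ rounds, and each call to Move has at most $K$ steps. Each round or step uses linear algebra and one flow computation. For fixed $b$, $\gamma$ and $\delta$, the whole learner therefore consists of $O(\log^2p)$ consecutive batches of such computations, whatever the depth of the DAG.

The work is a polynomial of high degree, and we do not claim a practical speedup. Walk-summability is used to dominate all the matrices $A_{UU}^{-1}$ by a single matrix $H$ of bounded norm. We do not know whether a bounded condition number would suffice, or whether the sample size in Theorem 3 is optimal for polylogarithmic depth.

## Appendix A. Detailed Proofs

**Proof of Proposition 1.** Let $T=A^{-1}$, so that $\Sigma=TT^\top$. The $(S,U)$ block of $TA=I$ gives
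$$T_{SU}A_{UU}=-T_{SS}A_{SU}.\tag{3}$$
Hence $T_{SU}=-T_{SS}Z$ and $\Sigma_{SS}=T_{SS}(I+ZZ^\top)T_{SS}^\top$. The matrix $T_{SS}$ is triangular with diagonal entries $e^{v_i^\pi/2}$. Taking determinants proves the claim. ∎

**Proof of Proposition 2.** Take a topological order $\pi$. Then $A=\mathrm{Diag}(1/\sigma_i)(I-B)$ and $v^\pi=\xi$. Put $h(S)=f(S)-\xi(S)$. If $S$ is ancestral, then $A_{SU}=0$ and $h(S)=0$.

Otherwise some $k\in S$ has a parent outside $S$. Let $l$ be its last such parent in $\pi$. Triangularity gives
$$Z_{kl}=A_{kl}/A_{ll}=-B_{kl}\sigma_l/\sigma_k .$$
Since $\sigma_l^2/\sigma_k^2\ge e^{-1/4}>3/4$, Proposition 1 yields $h(S)\ge\log(1+3b^2/4)\ge g$.

Now consider $h(S)+g\mathbf 1[i\notin S]+g\mathbf 1[j\in S]$. If $j$ is an ancestor of $i$, this is at least $g$ for every $S$. If not, it vanishes on the set consisting of $i$ and its ancestors. Finally, it differs from the objective in (2) by $\sum_{k\in S}(\xi_k-\bar\xi)$. These deviations sum to zero over $[p]$, so the difference has modulus at most $b^2/8=g/4$. ∎

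**Proof of Lemma 1.** Write $\Omega=I-R$. The nonnegative matrix $(|R_{ij}|)$ has largest eigenvalue at most $1-\gamma$, so $\|R\|\le1-\gamma$. This gives the bounds on $\|A\|$ and $\|\Sigma\|$. Also $A_{ii}^2\le\Omega_{ii}=1$.

Let $\langle\Omega\rangle=L^\top L$ be the Cholesky factorization in the order $\pi$. We claim that
$$A_{ii}\ge L_{ii},\qquad |A_{ij}|\le-L_{ij}\quad(i\ne j).\tag{4}$$
Suppose positive definite matrices $P,Q$ satisfy $P_{ii}\ge Q_{ii}$ and $|P_{ij}|\le-Q_{ij}$ for $i\neq j$. Let $k$ be the last index. The last rows of their factors are $P_{k*}/\sqrt{P_{kk}}$ and $Q_{k*}/\sqrt{Q_{kk}}$, and these satisfy (4). Their Schur complements $P_{ij}-P_{ik}P_{kj}/P_{kk}$ and $Q_{ij}-Q_{ik}Q_{kj}/Q_{kk}$ again satisfy the hypothesis. Induction from $P=\Omega$, $Q=\langle\Omega\rangle$ proves (4).

For an invertible lower triangular matrix $M$,
$$(M^{-1})_{ac}=\sum_{a=k_0\succ\dots\succ k_t=c}\frac{\prod_{s=1}^t(-M_{k_{s-1}k_s})}{\prod_{s=0}^tM_{k_sk_s}}.\tag{5}$$
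Comparing terms proves the entrywise inequalities of the lemma. By (4), it also gives $0\le H\le L^{-1}$. Hence $\|H\|^2\le\|L^{-1}\|^2\le1/\gamma$. ∎

**Proof of Lemma 2.** Fix a nonempty proper subset $S$, and let $U=[p]\setminus S$ and $T=A^{-1}$.

*Step 1: the cuts of $W$.* By (5) and $A_{ii}\le1$, we have $H_{ja}\ge|A_{ja}|$ for $j\ne a$. The $(S,U)$ block of $\langle A\rangle H=I$ gives $H_{SU}=\langle A_{SS}\rangle^{-1}|A_{SU}|\,H_{UU}$, with absolute values taken entrywise. Since $W(S)=\kappa\|H_{SU}\|_F^2$, Lemma 1 yields
$$\kappa\|A_{SU}\|_F^2\le W(S)\le\kappa\gamma^{-2}\|A_{SU}\|_F^2.\tag{6}$$
By Proposition 1,
$$f(S)-v^\pi(S)\le\|A_{SU}A_{UU}^{-1}\|_F^2\le\gamma^{-1}\|A_{SU}\|_F^2\le W(S).$$
This proves part 1.

*Step 2: two matrices dominated by $H$.* Using (3), define
$$M=-A_{UU}^{-1}A_{US},\qquad G=T_{SU}A_{UU}=-T_{SS}A_{SU}.$$
For $a\ne c$, the identity $H\langle A\rangle=I$ gives $\sum_{k\ne c}H_{ak}|A_{kc}|=H_{ac}A_{cc}\le H_{ac}$. With Lemma 1, this shows that for $a\in U$ and $j\in S$,
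$$|M_{aj}|\le H_{aj},\qquad |G_{ja}|\le H_{ja}.\tag{7}$$
Since $H$ is triangular, $M_{aj}G_{ja}=0$.

Moreover, $T_{SS}^{-1}=A_{SS}-A_{SU}A_{UU}^{-1}A_{US}$ has squared norm at most $(\sqrt2+2\gamma^{-1/2})^2\le12/\gamma$. By (6),
$$\frac{\|G\|_F^2}{\kappa}\ge\frac{\gamma}{12\kappa}\|A_{SU}\|_F^2\ge\frac{\gamma^3}{12\kappa^2}W(S)\ge\varepsilon W(S).\tag{8}$$

*Step 3: a trial regression compatible with $\tau$.* Call a pair $(a,j)\in U\times S$ *good* if $j\prec_\tau a$, and *bad* otherwise. Define
$$\Delta_{aj}=\begin{cases}G_{ja}/\kappa&\text{if }(a,j)\text{ is good},\\-M_{aj}&\text{if }(a,j)\text{ is bad},\end{cases}\qquad Y=X_U-(M+\Delta)X_S .$$
The matrix $M+\Delta$ vanishes on bad pairs. So $Y_a-X_a$, and every $Y_{a'}$ with $a'\prec_\tau a$, is a linear combination of variables that precede $a$ in $\tau$. Therefore
$$\log\det\mathrm{Cov}(Y)=\sum_{a\in U}\log\mathrm{Var}(Y_a\mid Y_{a'},\ a'\in U,\ a'\prec_\tau a)\ge v^\tau(U).$$

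The vector $V=AX$ has identity covariance, and $\mathrm{Cov}(X_S,V_U)=T_{SU}$. By the definition of $M$,
$$A_{UU}Y=V_U-A_{UU}\Delta X_S .$$
Also $2\log\det A_{UU}=-v^\pi(U)$. Using $\log\det C\le\mathrm{tr}(C-I)$ and $\|A\|^2\|\Sigma\|\le\kappa$, we obtain
$$z^\tau(U)\le\log\det\mathrm{Cov}(A_{UU}Y)\le-2\,\mathrm{tr}(\Delta G)+\kappa\|\Delta\|_F^2=-\frac1\kappa\sum_{\rm good}G_{ja}^2+\kappa\sum_{\rm bad}M_{aj}^2 .$$
The last equality uses $M_{aj}G_{ja}=0$. Since $z^\tau(S)=-z^\tau(U)$ and $\kappa\ge1$, inequalities (7) and (8) give
$$z^\tau(S)\ge\varepsilon W(S)-\sum_{\rm bad}(W_{ja}+W_{aj}).$$

*Step 4: comparison with the prediction.* By definition,
$$m^\tau(S)=\sum_{\rm good}W_{ja}-\sum_{\rm bad}W_{aj}=W(S)-\sum_{\rm bad}(W_{ja}+W_{aj}).$$
Subtracting gives $m^\tau(S)-z^\tau(S)\le(1-\varepsilon)W(S)$. Both vectors sum to zero over $[p]$, so part 2 follows from (1). ∎

**Proof of Lemma 3.** Let $R$ be the least power of two with $R\ge8\Gamma/\zeta$. Let $s$ be the largest power of two with $s\le\zeta/(56p^2R)$.

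For each pair $c\prec_\pi a$, create $R$ parallel arcs $(a,c)$ with costs $1,\dots,R$. Give each the same capacity, a multiple of $s$ in $[W_{ac}/R,\ W_{ac}/R+2s]$. Round $d_2,\dots,d_p$ to multiples of $s$, each with error at most $s$, and adjust $d_1$ to keep the sum zero. Call the result $\tilde d$. Add arcs of cost zero and capacity $s$, in both directions, between vertex $1$ and every other vertex. There is now a feasible flow with net outflow $\tilde d$.

We compute such a flow of minimum cost by matching. Measure everything in units of $s$, and give each arc as many tokens as its capacity. A token of $(a,c)$ is assigned either to $a$ at the arc's cost, which represents a unit of flow, or to $c$ at no cost. Vertex $i$ must receive $\tilde d_i$ tokens more than the total capacity of its incoming arcs. This is a minimum-weight perfect matching problem of size $\mathrm{poly}(\Gamma/\zeta)$.

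Shortest paths in the residual network give integer dual potentials $y$. By complementary slackness, an arc $(a,c)$ of cost $k$ is full if $k<y_a-y_c$ and empty if $k>y_a-y_c$. Put
$$q_{ac}=\min\{1,\max\{0,(y_a-y_c)/R\}\}.$$
The total flow on the $R$ copies of $(a,c)$ then differs from $W_{ac}q_{ac}$ by at most $W_{ac}/R+4sR$.

Draw $t$ uniformly from $\{0,\dots,R-1\}$. Let $\tau$ list the vertices by decreasing $\lfloor(y_i+t)/R\rfloor$, breaking ties by $\pi$. For $c\prec_\pi a$ we have $\Pr(a\prec_\tau c)=q_{ac}$. Accounting for the rounding of $d$ and the added arcs,
$$\|\mathbb E\,m^\tau-d\|_1\le2\Gamma/R+8p^2sR+6ps\le\zeta/2 .$$
Repeat the matching algorithm in parallel so that it fails with probability at most $\zeta/(8\Gamma)$. On failure any order may be returned. Since $\|m^\tau-d\|_1\le4\Gamma$ always holds, failure adds at most $\zeta/2$. ∎

**Proof of Lemma 4.** Imagine running step 2 for all $k<K$, independently of $J$. Then
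$$\mathbb E\,v^\tau-v^\pi=\varepsilon\sum_{k<K}(1-\varepsilon)^k\,\mathbb E\,z^{\tau_k}.$$
By construction, $z^{\tau_k}=m^{\tau_k}-(1-\varepsilon)d_{k+1}$. By Lemma 3, $\mathbb E\,m^{\tau_k}=\mathbb E\,d_k+w_k$ with $\|w_k\|_1\le\zeta$. The sum telescopes to
$$\varepsilon d-\varepsilon(1-\varepsilon)^K\,\mathbb E\,d_K+\varepsilon\sum_{k<K}(1-\varepsilon)^kw_k .$$
Since $\|d_K\|_1\le2\Gamma$, each of the last two terms has $\ell_1$ norm at most $\zeta$. ∎

**Proof of Theorem 1.** Rescale $\Omega$ to unit diagonal. Every residual variance of a coordinate given other coordinates then lies in $[1,1/\gamma]$. So adding an element to $S$ raises $f$ by an amount in $[0,\log(1/\gamma)]$.

We may assume that each $u_i$ lies in the same interval. Raising a negative $u_i$ to zero leaves the minimum unchanged. Lowering a larger $u_i$ to $\log(1/\gamma)$ raises the minimum by exactly the amount removed. Consequently $|x_i|\le1/\gamma$ throughout.

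Put $F=f-u$ and $D(x)=\min F-\Phi(x)$. By Proposition 1, $\Phi(x)\le x(S)\le F(S)$ for every $S$. Since $\min F\le0$, we have $0\le D(x)\le p/\gamma$.

Consider one round of Algorithm 2. The cut with $S$ on the source side has capacity
$$x(S)-\Phi(x)+\frac1r\sum_lW^{\pi_l}(S).$$
By part 1 of Lemma 2, this is at least $F(S)-\Phi(x)\ge D(x)$.

Round the capacities down to a grid of inverse polynomial spacing. Amplify the randomized flow algorithm, and use the zero flow if it fails to return a feasible one. In this way we obtain a feasible flow whose value $\lambda$ satisfies $\mathbb E\lambda\ge D(x)-\zeta$.

Let $\bar d=\frac1r\sum_ld^{(l)}$. The source and sink capacities ensure that adding $\varepsilon\bar d$ moves each coordinate of $x$ towards zero without crossing it. Hence
$$\Phi(x+\varepsilon\bar d)=\Phi(x)+\varepsilon\lambda .$$

Let $x'$ be the new value of $x$, and condition on the flow. Lemma 4 gives $\|\mathbb Ex'-x-\varepsilon\bar d\|_1\le2\zeta$. Independence of the $r$ moves gives $\mathbb E\|x'-\mathbb Ex'\|_1\le p/(\gamma\sqrt r)\le\zeta$. The function $\Phi$ is $1$-Lipschitz in $\ell_1$, so averaging over the flow yields
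$$\mathbb E\,D(x')\le(1-\varepsilon)D(x)+4\zeta .$$

After $K$ rounds, $\mathbb ED\le\zeta+4\zeta/\varepsilon\le\eta/4$. By Markov's inequality, $D\le\eta/2$ with probability at least $1/2$. Since $D\ge0$ always, we run $\lceil\log_2(1/\delta)\rceil$ copies in parallel and keep the largest value of $\Phi$, evaluated to accuracy $\eta/2$.

It remains to bound the cost. Row $i$ of $A^\pi$ is obtained by regressing $X_i$ on its predecessors, so all rows can be computed in parallel. Thus $v^\pi$ and $W^\pi$ can be approximated to the required precision in polylogarithmic depth. Each $d_{k+1}$ is a function of $\Omega$, $\pi$ and $\tau_k$ alone, so numerical errors do not accumulate. There are $O(K^2)$ consecutive stages, which gives the stated depth and work. ∎

**Proof of Theorem 2.** Apply Theorem 1 to each $\mu_{ij}$ with failure probability $\delta/p^2$. By Proposition 2, the declared ancestors are then correct with probability at least $1-\delta$. The ancestors of $i$ include its parents, and their variables are independent of $N_i$. The regression, done in exact rational arithmetic, therefore returns row $i$ of $B$. ∎

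**Proof of Theorem 3.** Let $A=\mathrm{Diag}(1/\sigma_i)(I-B)$ and $T=A^{-1}$. Write $\widehat\Sigma=T(I+E)T^\top$, so that $I+E$ is the empirical second moment matrix of the standardized noise. Put
$$\rho=\sqrt{p(p+\log(1/\delta))/n}.$$
The hypothesis on $n$ says that $\rho\le C_\nu^{-1/2}\min(b^2,\gamma)$, and we take $C_\nu$ large. Below, $C$ denotes constants that depend only on $\nu$.

The sub-Gaussian covariance bound [24, Theorem 4.6.1] gives $\|E\|\le C\rho/\sqrt p\le1/2$ with probability at least $1-\delta/3$. Hence $\|E\|_F\le C\rho$.

For nonempty $S$, the matrix $Q=T_{S*}^\top\Sigma_{SS}^{-1/2}$ has orthonormal columns, and
$$\log\det\widehat\Sigma_{SS}-f(S)=\log\det(I+Q^\top EQ).$$
This differs from $\mathrm{tr}(Q^\top EQ)$ by at most $\|E\|_F^2$. The trace is a centered quadratic form in $np$ independent sub-Gaussian variables. Its matrix has Frobenius norm at most $\sqrt{p/n}$ and spectral norm $1/n$. By the Hanson–Wright inequality [24, Theorem 6.2.1], its modulus exceeds $C(\sqrt{pt/n}+t/n)$ with probability at most $2e^{-t}$.

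Take $t=p+\log(6/\delta)$ and a union bound over $S$. Except with further probability $\delta/3$, every log-determinant is accurate to $C\rho\le g/20$. Each $\mu_{ij}$ then changes by at most $g/10$.

Next we check walk-summability of $\widehat\Omega=A^\top(I+E)^{-1}A$. In coordinates where $\Omega$ has unit diagonal, $\|\widehat\Omega-\Omega\|_F\le4\|E\|_F\le\gamma/4$. Therefore
$$\langle\widehat\Omega\rangle\succeq\tfrac34\gamma I\succeq\tfrac12\gamma\,\mathrm{Diag}(\widehat\Omega_{ii}).$$
Theorem 1 applies, and we allow it total failure probability $\delta/3$. The computed values are within $g/5$ of the true $\mu_{ij}$, so Proposition 2 gives the correct ancestors.

Finally, let $P$ be the set of ancestors of $i$. It is ancestral, so
$$\widehat B_{iP}-B_{iP}=\sigma_iE_{iP}(I+E_{PP})^{-1}A_{PP}.$$
Column $j$ of $A$ has squared norm $\Omega_{jj}$, and $\sigma_i^2\Omega_{jj}\le e^{1/4}\Sigma_{jj}\Omega_{jj}\le e^{1/4}/\gamma$. Every coefficient error is thus at most $3\|E\|/\sqrt\gamma$, which is the stated bound. It is below $b/2$ for large $C_\nu$, because $\min(b^2,\gamma)\le b\sqrt\gamma$. ∎

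**Proof of Theorem 4.** We reduce from the NAND circuit value problem [13]. We may assume that the circuit is an acyclic network with $m$ nodes of four kinds: constants, NAND gates with one outgoing arc, nodes that copy one arc to two, and nodes that discard an arc.

For $t\in[1/13,5/37]$, put $\rho(t)=2t/(1+t^2)$ and $s(t)=(1-t^2)/(1+t^2)$. Since $\rho^2+s^2=1$,
$$x^2+(y-\rho x)^2/s^2=y^2+(x-\rho y)^2/s^2.\tag{9}$$
Let $(\rho_k,s_k)$, for $k=0,1,2$, be the values at $t=5/37,\ 1/9,\ 1/13$. Then $s_0=672/697$, $s_1=40/41$ and $s_2=84/85$, so $s_0=s_1s_2$.

*Gadgets.* A gadget is a quadratic form in a centre $c$ and some ports. Each variable has a nominal standard deviation. Unless stated otherwise, this is $1$ for the centre and $s_1$ for a port.

A *state* designates some ports as inlets. In each state, the form is the sum of the squared inlets and of one squared regression residual for each other variable, divided by that variable's nominal variance. These regressions are acyclic. The states below all follow from (9).

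- A *fork* has one to three ports and form $c^2+\sum_k(x_k-\rho_1c)^2/s_1^2$. Its centre has nominal standard deviation $s_1$. Any single port can be the inlet.
- A *source* has one port, the same form as a one-port fork, and no inlet.
- A *join* has form $\sum_{k=1}^3x_k^2+(c-\rho_1\sum_kx_k)^2/s_1^2$. Any two ports can be the inlets. For example, with $y=c-\rho_1(x_1+x_2)$, it equals
$$x_1^2+x_2^2+y^2+(x_3-\rho_1y)^2/s_1^2 .$$
- A *splitter* has ports $x_0,x_1,x_2$ with nominal standard deviations $s_0,s_1,s_2$, and form
$$x_0^2+x_1^2+x_2^2+(c-\rho_0x_0-\rho_1x_1-s_1\rho_2x_2)^2/s_0^2 .$$
With inlets $x_1,x_2$ and $y=c-\rho_1x_1-s_1\rho_2x_2$, it equals $x_1^2+x_2^2+y^2+(x_0-\rho_0y)^2/s_0^2$. With inlet $x_0$, $y=c-\rho_0x_0$ and $y'=(y-\rho_1x_1)/s_1$, it equals
$$x_0^2+y^2+(x_1-\rho_1y)^2/s_1^2+(x_2-\rho_2y')^2/s_2^2 .$$

*Wires.* A wire is a path $w_0,\dots,w_L$ between two ports. Let $t_0,\dots,t_L$ interpolate linearly between the parameters $t$ of those ports, and give $w_k$ nominal standard deviation $s(t_k)$. The wire contributes the form
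$$\sum_{k=1}^L\frac{(w_k-\rho(t_k)w_{k-1})^2}{s(t_k)^2}-w_L^2=\sum_{k=1}^L\frac{(w_{k-1}-\rho(t_k)w_k)^2}{s(t_k)^2}-w_0^2 .$$
The two sides correspond to its two directions. Every port will lie on exactly one wire.

Let $\Omega$ be the matrix of the sum of all these forms. Suppose the wires are directed so that the ports they enter form a state of each gadget, and no directed cycle of gadgets arises. The negative squares then cancel the squared inlets. So $\Omega$ is the precision matrix of an acyclic SEM whose noise standard deviations are within a factor $1+O(1/L)$ of the nominal ones.

*Encoding the circuit.* Replace each arc by two wires, called rail $0$ and rail $1$. If the arc carries the value $v$, direct rail $v$ downstream and the other rail upstream. These directions are used only in the analysis and do not affect $\Omega$.

- A constant $v$ has a source on rail $v$ and a one-port fork on the other rail.
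- A discard node connects its two rails by a two-port fork.
- A copy node has one splitter for each rail, with $x_0$ on the incoming arc.
- A NAND node has joins $\alpha_0,\alpha_1$ and forks $\beta_0,\beta_1$. Attach rail $v$ of the first input to $\alpha_v$, and rail $v$ of the second to $\beta_v$. Wire each join to each fork, except for the pair $\alpha_1,\beta_0$. In place of that wire, attach output rail $0$ to $\alpha_1$ and output rail $1$ to $\beta_0$.

On inputs $(i,j)$, direct the internal wires of a NAND node according to the order $\beta_j,\alpha_i,\beta_{1-j},\alpha_{1-i}$. Here $\alpha_1$ precedes $\beta_0$ exactly when $i=j=1$. The output rails therefore enter and leave as the missing wire would. Each join has two inlets and each fork has one. The gadgets of the other nodes are also in valid states.

To check acyclicity, call a gadget *early* in the following cases: it is a source, it is a splitter on a downstream rail, or it lies in a NAND node no later than the gadget that emits the downstream output rail. Call all other gadgets *late*.

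List the early gadgets in a topological order of the circuit, and then the late gadgets in the reverse order. Keep the internal order within each NAND node. Every downstream rail leaves an early gadget, and every upstream rail enters a late one. Hence all wires point forward in this list.

*Parameters.* The DAG has degree at most $4$. Every diagonal entry of $\Omega$ is at least $1$. The absolute off-diagonal row sums have the following bounds:

- At a centre, at most $3\rho_1/s_1^2<0.7$.
- Inside a wire, at most $2\rho_0/s_0^2<0.6$.
- At a port, at most $\rho_0(2+\rho_1+s_1\rho_2)/s_0^2<0.7$.

The margin is therefore at least $3/10$. The smallest regression coefficient has modulus at least $\rho_1\rho_2/s_1>0.034$.

Now divide each variable by its nominal standard deviation, a rational number in $[0.96,1]$. The margin is unchanged, and all nonzero weights still exceed $1/40$ in modulus. All noise variances become $1+O(1/L)$.

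Since $p=\Theta(mL)$, taking $L$ to be a large constant multiple of $m^{\lceil1/\theta\rceil}$ makes the variance ratio at most $1+p^{-1+\theta}$. The ratio is then also below $1+1/1600$, which implies the identifiability condition of [12]. The rational matrix $\Omega$ is computable in NC. The direction of any edge on rail $1$ of the output arc reveals the value of the circuit. ∎
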